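# Asymptotic equivalence of posterior distributions under arbitrary priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent observations whose law depends smoothly and pointwise on a bounded unknown function, as in density estimation and in binary or Poisson regression. We ask when the posterior has the same sampling behavior as the posterior that the same prior produces in white noise. For an arbitrary prior, we bound the total variation distance between the two laws of $m$ posterior draws in terms of a Gaussian width of a set on which both posteriors concentrate. On a Sobolev ball of smoothness $q>d/2$ in dimension $d$, this distance tends to zero, uniformly over all priors satisfying the usual prior mass condition at a rate $\varepsilon_n\ge n^{-q/(2q+d)}$, provided $n\varepsilon_n^{4-d/q}\log n\to0$. For the three models named, in their variance stabilizing parametrizations, this condition is also necessary. At the minimax rate it reads $q>d$. In variance stabilized regression, we deduce that the hierarchical normal prior of Belitser and Ghosal behaves as it does in the infinite-dimensional normal model, provided the hyperprior is supported above some $q_*>1$ and charges smoothness values not exceeding the true one. We also exhibit a fixed normal prior and a fixed truth for which the two laws are asymptotically singular.

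*AMS subject classifications.* Primary 62G20; secondary 62B15, 62F15.

*Key words and phrases.* Asymptotic equivalence, Gaussian width, hierarchical prior, Lindeberg method, posterior distribution, white noise model.

## 1. Introduction

Suppose that $\mathbf Z=(Z_1,\dots,Z_n)$ consists of independent pairs $Z_j=(U_j,Y_j)$ with density $p(y;g(x))$ at $(x,y)$, where $p$ is known and the function $g$ is unknown. Binary and Poisson regression have this form. So does density estimation, where $Y_j$ is absent. After a variance stabilizing transformation of $g$, the Gaussian counterpart of the experiment is
$$dX(x)=g(x)\,dx+n^{-1/2}\,dW(x).\tag{1.1}$$
In an orthonormal basis, this is the infinite-dimensional normal model $X_i\sim N(\theta_i,n^{-1})$, $i=1,2,\dots$. A prior $\Pi$ for $g$ thus produces two posteriors, $\Pi(\cdot|\mathbf Z)$ and $\Pi(\cdot|\mathbf X)$. We wish to know whether they behave alike when the data come from a given function $g_0$.

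Much of the frequentist theory of nonparametric Bayes procedures has been worked out in (1.1). Freedman (1999) showed there that the Bernstein–von Mises theorem can fail, and Zhao (2000) studied rate optimal priors. Belitser and Ghosal (2003) proved that a hyperprior on the smoothness of a normal prior gives an adaptive posterior. Knapik, Szabó, van der Vaart and van Zanten (2016) and Szabó, van der Vaart and van Zanten (2015) went on to continuous smoothness parameters and to credible sets.

One reason for studying (1.1), given by Belitser and Ghosal (2003) among others, is its asymptotic equivalence with regression and density estimation [Brown and Low (1996); Nussbaum (1996); Grama and Nussbaum (1998)]. That equivalence, however, does not answer our question. It matches each procedure in one experiment with *some* procedure in the other. It does not say that, at a fixed $g_0$, the posterior is matched with the posterior.

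The general theory of Ghosal, Ghosh and van der Vaart (2000) gives upper bounds on the rate in both experiments, but does not describe the distribution of the posterior. Castillo and Nickl (2013, 2014) obtain Gaussian limits in weak norms, in which the prior washes out. Laplace approximations retain the prior and hold in total variation [Spokoiny and Panov (2019); Katsevich and Spokoiny (2025)]. They apply when the posterior is nearly normal, which need not be so for mixture or discrete priors.

Our main goal is a comparison that assumes nothing about the form of the prior. Generate data under $g_0$, draw $m$ times independently from the posterior, and let
$$\Delta_{n,m}=\Delta_{n,m}(\Pi,g_0)=\sup_A\big|E_{g_0}\Pi(\cdot|\mathbf Z)^{\otimes m}(A)-E_{g_0}\Pi(\cdot|\mathbf X)^{\otimes m}(A)\big|\tag{1.2}$$
be the total variation distance between the two laws of the draws. If $\Delta_{n,m}$ is small, every estimator, model choice or credible set computed from $m$ draws has nearly the same sampling distribution in the two experiments. If $\Delta_{n,m}\to0$ for all $m$, the same is true of exact posterior probabilities. Contraction statements then transfer in both directions, for every loss and with the same constants.

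Under regularity conditions on $p$, Theorem 2.1 gives a nonasymptotic bound on (1.2) for any prior and any covariate space. Theorem 3.2 considers all priors on a Sobolev ball of smoothness $q>d/2$ over $[0,1]^d$ that satisfy the prior mass condition at a rate $\varepsilon_n\ge n^{-q/(2q+d)}$. It shows that $\Delta_{n,m}\to0$ uniformly if
$$n\,\varepsilon_n^{4-d/q}\log n\to0.\tag{1.3}$$
In variance stabilized density estimation, binary regression and Poisson regression, (1.3) is also necessary, including the logarithm. At the minimax rate the threshold is therefore $q>d$. In particular, equivalence of experiments does not imply equivalence of posteriors.

The proof starts from Lindeberg's replacement method, which was applied to Gibbs measures by Carmona and Hu (2006); see also Chatterjee (2006). Zou and Reeves (2026) develop Gaussian comparison theorems for free energies and posterior observables in high-dimensional models. If the third order terms in a replacement argument are simply bounded in absolute value, one needs $n\sup\int|g-g_0|^3\to0$. On a Sobolev ball at the minimax rate this means $q>3d/2$. To reach the exact threshold, we show that the Gaussian observations already substituted both limit the spread of the posterior and absorb the leading third order term. That random fields suppress thermal fluctuations is familiar in statistical mechanics [Aizenman and Wehr (1990)]. The Gaussian width of a set of gradients, which appears in our bound, was used for a different purpose by Eldan (2018).

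The paper is arranged as follows. Section 2 contains the general comparison, and Section 3 the results on Sobolev balls. Section 4 treats the normal and hierarchical normal priors. The lemmas are proved in Sections 5 and 6, and the negative results in Section 7.

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $h=g-g_0$. The standard inequalities for Gaussian and empirical processes that we call by name are in Giné and Nickl (2016).

## 2. General comparison

Let $(\mathcal U,\mu)$ be a countably generated probability space, $\rho$ a $\sigma$-finite measure, $J$ a compact interval and $p(y;t)>0$ for $t\in J$. Let $\mathcal G$ be the set of measurable $g:\mathcal U\to J$ for which $p(y;g(x))$ is a probability density relative to $\mu\otimes\rho$. Priors are always such that $(g,x)\mapsto g(x)$ is jointly measurable. Write $\ell=\log p$, with dots for derivatives in $t$. The following conditions are assumed in the whole paper.

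**(A1)** The function $\ell(y;\cdot)$ is three times continuously differentiable. Its first three derivatives are bounded in absolute value by $M(y)\ge1$, where $\sup_t\int e^{aM(y)}p(y;t)\rho(dy)<\infty$ for every $a$.

**(A2)** For some $c>0$ and all $s,t\in J$, $\int(\sqrt{p(y;s)}-\sqrt{p(y;t)})^2\rho(dy)\ge c(s-t)^2$.

Then $I(t)=\int\dot\ell(y;t)^2p(y;t)\rho(dy)$ is Lipschitz and bounded away from zero. We speak of a *regression model* if each $p(\cdot;t)$ is a probability density. The following examples have $I\equiv1$:

- binary regression with success probability $\sin^2(t/2)$, $J\subset(0,\pi)$;
- Poisson regression with mean $t^2/4$, $J\subset(0,\infty)$;
- density estimation, where $\rho$ is a unit point mass and $p(t)=t^2/4$, $J\subset(0,\infty)$.

The logistic and logarithmic links also satisfy (A1) and (A2), with $I$ nonconstant.

Fix $g_0\in\mathcal G$ and put $d\nu=I(g_0)\,d\mu$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2(\nu)$, and let $W$ be an isonormal process on this space. The Gaussian observation is $X(f)=(g,f)+n^{-1/2}W(f)$, $f\in L_2(\nu)$, so that under $g_0$,
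$$\Pi(dg|\mathbf X)\propto\exp\{\sqrt n\,W(h)-n\|h\|^2/2\}\,\Pi(dg).$$
For $I\equiv1$ this is (1.1). In general it is the white noise model with the noise level frozen at $g_0$. We obtain a jointly measurable version of $W$ by expanding in an orthonormal basis.

Put $\zeta(v)=v|v|$. For $\mathcal F\subset\mathcal G$ define
$$w(\mathcal F)=E\sup_{g\in\mathcal F}|W(\zeta(g-g_0))|,$$
understood as the supremum of these expectations over finite subsets of $\mathcal F$.

**THEOREM 2.1.** *There is a constant $C$, depending only on $p$ and $J$, such that for every prior $\Pi$ on $\mathcal G$, every $g_0\in\mathcal G$, every measurable $\mathcal F$ with $\Pi(\mathcal F)>0$ and all $n,m\ge1$,*
$$\Delta_{n,m}\le Cm^3\sqrt n\,w(\mathcal F)+mE_{g_0}\Pi(\mathcal F^c|\mathbf Z)+mE_{g_0}\Pi(\mathcal F^c|\mathbf X).\tag{2.1}$$

To describe the proof, introduce
$$B(s,t)=\int\Big[p(y;s)\log\frac{p(y;s)}{p(y;t)}-p(y;s)+p(y;t)\Big]\rho(dy),\qquad \kappa(s)=\partial_t^3B(s,t)\big|_{t=s}.$$
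By (A1), $\partial_t^3B$ is jointly continuous, $B$ and $\partial_tB$ vanish at $t=s$, and
$$\partial_t^2B(s,t)=I(t)+\int\ddot\ell(y;t)\,[p(y;t)-p(y;s)]\,\rho(dy)=I(s)+O(|t-s|).$$
Set $\Gamma(x,v)=B(g_0(x),g_0(x)+v)/I(g_0(x))-v^2/2$. We suppress $x$ and denote derivatives in $v$ by primes. Then
$$\Gamma(0)=\Gamma'(0)=0,\qquad|\Gamma''(v)|\le C|v|,\qquad|\Gamma'(v_1)-\Gamma'(v_2)|\le C|\zeta(v_1)-\zeta(v_2)|.\tag{2.2}$$
Let $W_1,\dots,W_n$ be independent copies of $W$, independent of $\mathbf Z$, and put
$$L_j(g)=\ell(Y_j;g(U_j))-\ell(Y_j;g_0(U_j)),\qquad G_j(g)=W_j(h)-\|h\|^2/2.$$
Since the densities indexed by $g$ and $g_0$ both integrate to one,
$$EL_j(g)=-\tfrac12\|h\|^2-\int\Gamma(h)\,d\nu.\tag{2.3}$$

We replace the $L_j$ by the $G_j$ one at a time. The last term of (2.3), summed over $j$, need not be small. Under the posterior, however, it is nearly affine in $h$, and a linear term in the log likelihood acts as a shift of the Gaussian noise. Two lemmas make this precise.

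Fix a measurable $\psi:\mathcal F^m\to[0,1]$. Given a probability measure $\pi$ on $\mathcal F$, let $\langle\cdot\rangle$ denote the average over independent draws $g,g^1,g^2,\dots$ from $\pi$. For a function $a$ on $\mathcal F$, put $A=\sum_{l\le m}a(g^l)$ and
$$\Psi(a)=\frac{\langle\psi e^A\rangle}{\langle e^A\rangle},\qquad D(a)=\big\langle\psi\,(A-\langle A\rangle)\big\rangle.$$
Neither changes when a constant is added to $a$. Finally, let
$$\bar h=\langle h\rangle,\qquad u=h-\bar h,\qquad r(g)=\int(|h|+|\bar h|)u^2\,d\nu,\qquad V=\langle r\rangle,$$
and let $a_\pi(g)=(\langle\Gamma'(h)\rangle,h)$.

**LEMMA 2.1.** *For every nonrandom $\pi$,*
$$|E\Psi(L_1)-E\Psi(G_1)+D(a_\pi)|\le Cm^3\big(V+\langle\|h\|^4\rangle\big).$$

**LEMMA 2.2.** *Let $j\ge1$ and $\pi(dg)\propto e^{\sqrt jW(h)}\pi_0(dg)$, where the probability measure $\pi_0$ on $\mathcal F$ is independent of $W$. Then*
$$EV+|ED(a_\pi)|\le Cw(\mathcal F)/\sqrt j.$$

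The proofs of both lemmas are in Section 5.

**PROOF OF THEOREM 2.1.** Conditioning a posterior on $\mathcal F$ changes its $m$-fold product by at most $m$ times the posterior mass of $\mathcal F^c$. This accounts for the last two terms of (2.1), so we may assume $\Pi(\mathcal F)=1$. Write $w=w(\mathcal F)$. We may also assume $\sqrt n\,w\le1$. Since $E|W(f)|=\sqrt{2/\pi}\,\|f\|$ and $\nu$ has bounded mass,
$$\|h\|^2\le C\|\zeta(h)\|\le Cw,\qquad g\in\mathcal F.\tag{2.4}$$

For $0\le j\le n$, let $b_j$ be the expectation of $\psi$ at $m$ draws from the posterior with log likelihood $\sum_{i\le j}G_i+\sum_{i>j}L_i$. We must bound $|b_0-b_n|$. For $j<n$, take
$$\pi(dg)\propto\exp\Big\{\sum_{i\le j}G_i(g)+\sum_{i>j+1}L_i(g)\Big\}\Pi(dg).$$
This measure is independent of $(L_{j+1},G_{j+1})$, and $b_j-b_{j+1}=E\Psi(L_{j+1})-E\Psi(G_{j+1})$. Lemma 2.1, applied conditionally on $\pi$, and (2.4) give
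$$|b_j-b_{j+1}|\le|ED(a_\pi)|+Cm^3(EV+w^2).$$
For $j\ge1$, Lemma 2.2 applies with $W=j^{-1/2}\sum_{i\le j}W_i$. For $j=0$, (2.2), (2.4) and the boundedness of $h$ give $V\le Cw$ and $|D(a_\pi)|\le Cmw$. Summing over $j$,
$$|b_0-b_n|\le Cm^3(\sqrt n\,w+nw^2)\le Cm^3\sqrt n\,w.\qquad\square$$

**COROLLARY 2.1.** *Suppose that $\Delta_{n,m}\to0$ for every $m$, where $\Pi$ and $g_0$ may depend on $n$. Then for all measurable sets $A_{n1},\dots,A_{nk}$, with $k$ fixed, and all continuous $F$ on $[0,1]^k$,*
$$EF\big((\Pi(A_{nl}|\mathbf Z))_{l\le k}\big)-EF\big((\Pi(A_{nl}|\mathbf X))_{l\le k}\big)\to0.$$

**PROOF.** For a monomial of degree $m$, the difference is at most $\Delta_{n,m}$ in absolute value. Apply the Weierstrass theorem. $\square$

**REMARK 2.1.** Hyperparameters may be included in the draws without changing $\Delta_{n,m}$. Under either posterior, their conditional law given $g$ is the same as under the prior.

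## 3. Sobolev balls

Now let $\mathcal U=[0,1]^d$ with Lebesgue measure. Write $\|f\|_{H^s}^2=\int f^2+|f|_s^2$, where $|f|_s$ is the Sobolev seminorm of order $s$, in the Slobodeckij form when $s$ is not an integer. We first put Theorem 2.1 in a form whose conditions concern only the prior. They are of the kind used to obtain a contraction rate.

**THEOREM 3.1.** *Let $s>d/2$. There are constants $C_0>1$ and $C$, depending only on $p,J,s,d$, with the following property. If $0<\varepsilon\le1$, $2\le k\le n\varepsilon^2$ and*
$$\Pi(\|h\|\le\varepsilon)\ge e^{-n\varepsilon^2},\tag{3.1}$$
$$\Pi\big(\|h\|_{H^s}>k^{s/d}\max(\|h\|,\varepsilon)\big)\le e^{-C_0n\varepsilon^2},\tag{3.2}$$
*then*
$$\Delta_{n,m}\le Cm^3\Big\{\varepsilon^2\sqrt{nk\log k}+\frac1{n\varepsilon^2}\Big\}.$$

The proof needs two lemmas, proved in Section 6. Put
$$\mathcal F_L=\{g:\|h\|\le L\varepsilon,\ \|h\|_{H^s}\le Lk^{s/d}\varepsilon\}.$$

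**LEMMA 3.1.** *For suitable constants $C_0$ and $L\ge1$, the conditions of Theorem 3.1 imply that the expected posterior mass of $\mathcal F_L^c$ is at most $C/(n\varepsilon^2)$ in both experiments. In the Gaussian experiment, $\Pi$ may be any prior on $L_2$ satisfying these conditions.*

**LEMMA 3.2.** *For $k\ge2$, $w(\mathcal F_L)\le CL^2\varepsilon^2\sqrt{k\log k}$.*

**PROOF OF THEOREM 3.1.** By (3.1) and (3.2), $\Pi(\mathcal F_L)>0$. Insert the two lemmas in (2.1). $\square$

Fix $q>d/2$ and $R>0$, and let $\mathcal B=\{g\in\mathcal G:\|g\|_{H^q}\le R\}$. Denote by $\Delta^*_{n,m}(\varepsilon)$ the supremum of $\Delta_{n,m}(\Pi,g_0)$ over all $g_0\in\mathcal B$ and all priors on $\mathcal B$ satisfying (3.1).

**THEOREM 3.2.** *Let $\varepsilon_n\to0$ and $\varepsilon_n\ge n^{-q/(2q+d)}$.*

(a) *If (1.3) holds, then $\Delta^*_{n,m}(\varepsilon_n)\to0$ for every $m$.*

(b) *Consider a regression model with $I\equiv1$, or density estimation with $p(t)=t^2/4$. Suppose that $\mathcal G$ contains a constant function $t_0$, with $t_0$ interior to $J$, $|t_0|<R$ and $\kappa(t_0)\ne0$. If (1.3) fails, then $\Delta^*_{n,1}(\varepsilon_n)\not\to0$.*

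*In particular, under the assumptions of* (b)*, $\Delta^*_{n,m}(n^{-q/(2q+d)})\to0$ if and only if $q>d$.*

**PROOF.** For (a), apply Theorem 3.1 with $s=q$, $k=(2R/\varepsilon_n)^{d/q}$ and $\varepsilon$ a large multiple of $\varepsilon_n$. The event in (3.2) has probability zero, and $k\le n\varepsilon^2$ because $\varepsilon_n^{-d/q}\le n\varepsilon_n^2$. Also $\log k\le C\log n$ and $n\varepsilon_n^2\to\infty$. Part (b) is proved in Section 7. At the minimax rate, the left side of (1.3) equals $n^{2(d-q)/(2q+d)}\log n$. $\square$

**REMARK 3.1.** In Poisson regression and density estimation, $\kappa(t)=-1/t$. In binary regression, $\kappa(t)=-\cot t$. Thus (b) covers the three examples of Section 2.

**REMARK 3.2.** Consider density estimation with $d=1$ and $3/4<q\le1$. The densities indexed by $\mathcal B$ are bounded away from zero and form a compact set in both $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. By Brown, Carter, Low and Zhang (2004), the two experiments are then asymptotically equivalent. By (b), there are priors satisfying (3.1) at the minimax rate whose posteriors are not.

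## 4. Hierarchical normal priors

In this section we take a regression model with $I\equiv1$ and uniform covariates on $[0,1]$. Let $\phi_1=1$ and $\phi_i(x)=\sqrt2\cos(\pi(i-1)x)$ for $i\ge2$. Fix $t_0$ interior to $J$ and write
$$g=t_0+\sum_i\theta_i\phi_i,\qquad g_0=t_0+\sum_i\theta_{i0}\phi_i.$$
We assume that $g_0$ takes its values in a fixed compact subset of the interior of $J$.

As in Belitser and Ghosal (2003), let $\Theta_q(Q)=\{\theta:\sum_ii^{2q}\theta_i^2\le Q\}$, and let $\Pi_q$ make the $\theta_i$ independent $N(0,i^{-(2q+1)})$. The hierarchical prior is $\Pi=\int\Pi_q\,\lambda(dq)$.

In the regression model the prior is conditioned on $g\in\mathcal G$. This event has positive probability, since for $q>1/2$ the sum $\sum_i|\theta_i|$ is arbitrarily small with positive $\Pi_q$-probability. In the normal model the prior is left unconditioned, so that the posterior is the one studied by Belitser and Ghosal. The distance $\Delta_{n,m}$ now compares draws of $(q,\theta)$ from these two posteriors.

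**THEOREM 4.1.** *Let $q_0\ge q_*>1$, and let $\lambda$ be any probability measure on $[q_*,\infty)$ with $\lambda([q_*,q_0])>0$. There are $C,\gamma>0$ such that $\Delta_{n,m}\le Cm^3n^{-\gamma}$ for all $n$ and $m$, uniformly over $\theta_0\in\Theta_{q_0}(Q)$.*

For a single normal prior we can locate where equivalence breaks down. We use the power sequences that appear in Remarks 2.1 and 3.1 of Belitser and Ghosal (2003).

**THEOREM 4.2.** *Let the prior be $\Pi_q$, and let $\theta_{i0}=a\,i^{-\beta}$ with $a\ne0$ and $\beta>1$.*

(a) *If $q>1$ and $\beta>1+q/2$, then $\Delta_{n,m}\to0$ for every $m$.*

(b) *If $q>1/2$, $\beta<1+q/2$ and $\kappa(g_0(0))\ne0$, then $\Delta_{n,1}\to1$.*

The positive assertions follow from one lemma, proved in Section 6.

**LEMMA 4.1.** *Let $\lambda$ be supported on $[q_*,\infty)$ with $q_*>1$, and put $K=\lceil n^{1/(2q_*+1)}\rceil$. Let $\eta=\eta_n\ge K^{-q_*}$ satisfy $K\eta^2\to0$. Suppose that, for a constant $C_1$ and all $q$ in a fixed set of positive $\lambda$-measure,*
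$$\sum_{i>K}i^2\theta_{i0}^2\le C_1K^2\eta^2,\qquad\sum_{i\le K}i^{2q+1}\theta_{i0}^2\le C_1n\eta^2.\tag{4.1}$$
*Then, for large $n$ and uniformly over such $\theta_0$,*
$$\Delta_{n,m}\le Cm^3\big(\eta^2\sqrt{nK\log K}+K^{-1}\big).$$

**PROOF OF THEOREM 4.1.** Take $\eta=K^{-q_*}$. For $q\le q_0$, the sums in (4.1) are at most $QK^{2-2q_0}$ and $QK$, respectively, so (4.1) holds. Moreover, $\eta^2\sqrt{nK}\le K^{1-q_*}$. $\square$

**PROOF OF THEOREM 4.2(a).** Take $q_*=q$ and $\eta=K^{-\min(q,\beta-1/2)}$. As $\beta>3/2$, the sums in (4.1) are $O(K^{3-2\beta})$ and $O(K\max(1,K^{2q+1-2\beta}))$. Hence (4.1) holds. The exponent in $nK\eta^4\le K^{2q+2-4\min(q,\beta-1/2)}$ is negative. $\square$

Part (b) is proved in Section 7.

**REMARK 4.1.** If $1/2<q<1$, we may choose $q+1/2<\beta<1+q/2$. Then $\theta_0\in\Theta_q(Q)$ for some $Q$, so the smoothness of the prior is correctly specified and the normal posterior contracts at the minimax rate. The two laws are nevertheless asymptotically singular when $\kappa(g_0(0))\neq0$.

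**REMARK 4.2.** Let $\lambda$ be carried by a set in $[q_*,\infty)$ without finite accumulation points, and let it charge $q_0$. By Theorem 4.1, the adaptation theorem of Belitser and Ghosal (2003), and their conclusion that the posterior probability of $\{q<q_0\}$ tends to zero, hold in binary and Poisson regression. So does any other limit law for posterior probabilities in the normal model, under the conditions of Theorem 4.1.

The next corollary shows an exact constant passing from one model to the other. For pointwise coverage in Gaussian regression, see Yang, Bhattacharya and Pati (2017).

**COROLLARY 4.1.** *Let the prior be $\Pi_q$ with $q>1$, let $\sum_ii^q|\theta_{i0}|<\infty$, and fix $x\in(0,1)$. In the regression model, the coverage of the equal-tailed $1-\alpha$ credible interval for $g(x)$ tends to*
$$2\Phi\big(\Phi^{-1}(1-\alpha/2)\sqrt{1+1/(2q)}\big)-1.$$

**PROOF.** Put $k=n^{1/(2q+1)}$ and $\omega_i=n/(n+i^{2q+1})$. In the normal model, the posterior variance of $g(x)$ is $n^{-1}\sum\omega_i\phi_i(x)^2$, and the sampling variance of its posterior mean is $n^{-1}\sum\omega_i^2\phi_i(x)^2$. By summation by parts, these are asymptotic to $k^{-2q}\int_0^\infty(1+t^{2q+1})^{-l}dt$ with $l=1$ and $l=2$. The ratio of the second to the first tends to $2q/(2q+1)$. The bias is $o(k^{-q})$ by dominated convergence, since $k^q(1-\omega_i)\le i^q$.

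Hence $\Pi(g(x)\le g_0(x)|\mathbf X)$ converges in law to $\Phi(\xi\sqrt{2q/(2q+1)})$, with $\xi$ standard normal. By Theorem 4.1 and Corollary 2.1, so does $\Pi(g(x)\le g_0(x)|\mathbf Z)$. The limit law is continuous, so the coverage tends to the mass that it gives to $[\alpha/2,1-\alpha/2]$. $\square$

**REMARK 4.3.** Theorem 4.2 leaves open the boundary $\beta=1+q/2$ and the range $q\le1$, $\beta>1+q/2$. The necessity in Theorem 3.2 concerns Sobolev balls and the class of all priors; particular priors or smaller balls may have lower thresholds. Moments of unbounded functionals transfer only under an additional uniform integrability condition.

## 5. Proof of Lemmas 2.1 and 2.2

**PROOF OF LEMMA 2.1.** For a kernel $H$ on $\mathcal F\times\mathcal F$, define
$$D_2(H)=\Big\langle(\psi-\langle\psi\rangle)\Big(\sum_{l,l'\le m}H(g^l,g^{l'})-2m\sum_{l\le m}H(g^l,g^{m+1})\Big)\Big\rangle.$$
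Both $D$ and $D_2$ are linear. We have $|D(a)|\le2m\langle|a|\rangle$, and $|D_2(H)|\le6m^2\langle f\rangle$ whenever $|H(g,\tilde g)|\le f(g)+f(\tilde g)$.

The first two derivatives of $t\mapsto\Psi(ta)$ at zero are $D(a)$ and $D_2(a\otimes a)$. The third derivative at $t$ is the joint cumulant of $(\psi,A,A,A)$ under the tilted product measure. It is bounded by $32m^3\langle|a|^3e^{ta}\rangle/\langle e^{ta}\rangle$. Since $1/\langle e^{ta}\rangle\le\langle e^{-ta}\rangle$,
$$\big|\Psi(a)-\langle\psi\rangle-D(a)-\tfrac12D_2(a\otimes a)\big|\le16m^3\int_0^1\langle|a|^3e^{ta}\rangle\langle e^{-ta}\rangle\,dt.\tag{5.1}$$

Let $\tilde h$ and $\tilde u$ correspond to a second function $\tilde g$. Pointwise,
$$|u\tilde u|(|h|+|\tilde h|+|\bar h|)\le|u\tilde u|(3|\bar h|+|u|+|\tilde u|)\le\tfrac32|\bar h|(u^2+\tilde u^2)+|u|^3+|\tilde u|^3.$$
As $|u|\le|h|+|\bar h|$, it follows that
$$\int|u|^3d\nu\le r(g),\qquad\int|u\tilde u|(|h|+|\tilde h|+|\bar h|)\,d\nu\le C\big(r(g)+r(\tilde g)\big).\tag{5.2}$$

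*The original observation.* The function $\bar g=g_0+\bar h$ takes values in $J$. We have $\Psi(L_1)=\Psi(a)$ for
$$a(g)=\ell(Y_1;g(U_1))-\ell(Y_1;\bar g(U_1)).$$
Since $|a|\le M(Y_1)|u(U_1)|\le CM(Y_1)$, (A1) and (5.2) show that the right side of (5.1) has expectation at most $Cm^3V$. By the mean value theorem,
$$\big|a(g)-u(U_1)\dot\ell(Y_1;g_0(U_1))\big|\le M(Y_1)\big[|u|(|h|+|\bar h|)\big](U_1).$$
By the definition of $\nu$ and (5.2), therefore,
$$Ea(g)a(\tilde g)=(u,\tilde u)+O\big(r(g)+r(\tilde g)\big).$$

The mean $Ea(g)$ equals (2.3) up to a term free of $g$. By (2.2),
$$\int\Gamma(h)\,d\nu=\int\Gamma(\bar h)\,d\nu+(\Gamma'(\bar h),u)+O(r(g)).$$
Also $|\Gamma'(\tilde h)-\Gamma'(\bar h)|\le C(|\tilde h|+|\bar h|)|\tilde u|$. Averaging (5.2) over $\tilde g$ gives
$$\big|(\langle\Gamma'(h)\rangle-\Gamma'(\bar h),u)\big|\le C(r(g)+V).$$
Thus $Ea(g)=-\frac12\|h\|^2-a_\pi(g)+O(r(g)+V)$, up to a term free of $g$. Taking expectations in (5.1),
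$$E\Psi(L_1)=\langle\psi\rangle-\tfrac12D(\|h\|^2)+\tfrac12D_2((u,\tilde u))-D(a_\pi)+O(m^3V).\tag{5.3}$$

*The Gaussian observation.* Here $\Psi(G_1)=\Psi(a)$ for $a(g)=W_1(u)-\|h\|^2/2$, and
$$Ea(g)=-\tfrac12\|h\|^2,\qquad Ea(g)a(\tilde g)=(u,\tilde u)+\tfrac14\|h\|^2\|\tilde h\|^2.$$
The normal variables $a(g)-a(\tilde g)$ have bounded means and variances. For $0\le t\le1$, the Cauchy–Schwarz inequality and (5.2) give
$$E|a(g)|^3e^{t(a(g)-a(\tilde g))}\le C(\|u\|^3+\|h\|^6)\le C(r(g)+\|h\|^4).$$
Hence (5.1) yields
$$E\Psi(G_1)=\langle\psi\rangle-\tfrac12D(\|h\|^2)+\tfrac12D_2((u,\tilde u))+O\big(m^3(V+\langle\|h\|^4\rangle)\big).$$
Subtracting this from (5.3) proves the lemma. $\square$

**PROOF OF LEMMA 2.2.** We may condition on $\pi_0$. Let $F(x,v)$ be any measurable function with
$$F(x,0)=0,\qquad|F(x,v_1)-F(x,v_2)|\le|\zeta(v_1)-\zeta(v_2)|.$$
Take an orthonormal basis $(e_i)$ of $L_2(\nu)$, put $\xi_i=W(e_i)$, and let $P_N$ be the projection on the first $N$ basis vectors.

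A change in $\xi_i$ tilts $\pi$ by the bounded function $\sqrt j\,(h,e_i)$. Therefore
$$\partial_{\xi_i}\langle\psi\rangle=\sqrt j\,D((h,e_i)),\qquad\partial_{\xi_i}\langle(F(h),e_i)\rangle=\sqrt j\,\langle(F(h),e_i)(u,e_i)\rangle.$$
Apply Gaussian integration by parts to $\xi_i\langle\psi\rangle\langle(F(h),e_i)\rangle$ and sum over $i\le N$. This gives
$$E\big[\langle\psi\rangle\langle W(P_NF(h))\rangle\big]=\sqrt j\,E\Big[D\big((P_N\langle F(h)\rangle,h)\big)+\langle\psi\rangle\langle(P_NF(h),u)\rangle\Big].$$

The increments of $W(P_NF(h))$ are dominated in $L_2$ by those of $W(\zeta(h))$, also after adjoining the point $h=0$. By the Sudakov–Fernique inequality and symmetry, $E\sup_{\mathcal F}|W(P_NF(h))|\le2w(\mathcal F)$. This bounds the left side of the last display. Letting $N\to\infty$ on the right side, by bounded convergence,
$$\Big|E\Big[D\big((\langle F(h)\rangle,h)\big)+\langle\psi\rangle\langle(F(h),u)\rangle\Big]\Big|\le\frac{2w(\mathcal F)}{\sqrt j}.\tag{5.4}$$
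Since $\langle u\rangle=0$, we have $\langle(F(h),u)\rangle=\langle(F(h)-F(\bar h),u)\rangle$. Moreover,
$$\tfrac12(|v_1|+|v_2|)(v_1-v_2)^2\le(\zeta(v_1)-\zeta(v_2))(v_1-v_2)\le(|v_1|+|v_2|)(v_1-v_2)^2,$$
as is seen by treating equal and opposite signs separately. Consequently $|\langle(F(h),u)\rangle|\le V$ in general, and $\langle(\zeta(h),u)\rangle\ge V/2$.

First use (5.4) with $F=\zeta$ and $\psi\equiv1$, for which $D=0$. We obtain $EV\le4w(\mathcal F)/\sqrt j$. Next use it with the given $\psi$ and $F=\Gamma'/C$, which is allowed by (2.2). We obtain $|ED(a_\pi)|\le Cw(\mathcal F)/\sqrt j+C\,EV$. $\square$

## 6. Proof of Lemmas 3.1, 3.2 and 4.1

**PROOF OF LEMMA 3.1.** We follow the testing argument of Ghosal, Ghosh and van der Vaart (2000). Let $\mathcal S$ be the complement of the event in (3.2).

In both experiments, the log likelihood ratio has mean at least $-Cn\|h\|^2$ and variance at most $Cn\|h\|^2$. Apply Jensen's inequality to the prior conditioned on $\|h\|\le\varepsilon$, and then Chebyshev's inequality. By (3.1), the denominator in Bayes' formula exceeds $e^{-C_2n\varepsilon^2}$ outside an event of probability $C/(n\varepsilon^2)$, for a constant $C_2$. Take $C_0=C_2+1$. The numerator for $\mathcal S^c$ has expectation $\Pi(\mathcal S^c)$. So the expected posterior mass of $\mathcal S^c$ is $O(1/(n\varepsilon^2))$.

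For each $g_1$ there is a test of $g_0$ against $\{g:\|g-g_1\|\le c'\|g_1-g_0\|\}$ with both error probabilities at most $e^{-cn\|g_1-g_0\|^2}$. In the Gaussian experiment a test based on $X(g_1-g_0)$ does this, with no boundedness assumption. In the other experiment, (A1) and (A2) make the Hellinger distance equivalent to $\|\cdot\|$, and we use the Le Cam–Birgé test against a Hellinger ball [Ghosal, Ghosh and van der Vaart (2000), Section 7].

The unit ball of $H^s$ has $\delta$-entropy at most $C\delta^{-d/s}$ in $L_2$ [Birman and Solomjak (1967)]. For $j\ge1$, the shell $\mathcal S\cap\{jL\varepsilon<\|h\|\le(j+1)L\varepsilon\}$ satisfies $\|h\|_{H^s}\le2k^{s/d}jL\varepsilon$. It is therefore covered by $e^{Ck}$ balls of radius $c'jL\varepsilon$ with centers in the shell.

The maximum of all the corresponding tests has level at most $\sum_je^{Ck-cj^2L^2n\varepsilon^2}$. Its error of the second kind is at most $e^{-cL^2n\varepsilon^2}$ on $\mathcal S\cap\{\|h\|>L\varepsilon\}$. The expected posterior mass of this set is thus at most
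$$\sum_{j\ge1}e^{Ck-cj^2L^2n\varepsilon^2}+e^{(C_2-cL^2)n\varepsilon^2}+\frac C{n\varepsilon^2}.$$
Since $k\le n\varepsilon^2$, this is $O(1/(n\varepsilon^2))$ for large $L$. The rest of $\mathcal S$ lies in $\mathcal F_L$. $\square$

**PROOF OF LEMMA 3.2.** By the Sudakov–Fernique inequality, we may replace $\nu$ by Lebesgue measure at the cost of a constant. Divide $[0,1]^d$ into $N^d$ congruent cubes with lower corners $x_l$, where $N=\lceil k^{1/d}\rceil$. Put $h_l(z)=h(x_l+z/N)$ for $z\in[0,1]^d$. The squared seminorm is superadditive over disjoint cubes, so scaling gives, on $\mathcal F_L$,
$$\sum_l\|h_l\|_{H^s}^2\le N^d\big(\|h\|^2+N^{-2s}|h|_s^2\big)\le CL^2N^d\varepsilon^2.$$

There are isonormal processes $W_l$ on the unit cube with $W(\zeta(h))=N^{-d/2}\sum_lW_l(\zeta(h_l))$. Since $\zeta$ is positively homogeneous of degree two,
$$|W(\zeta(h))|\le CL^2N^{d/2}\varepsilon^2\max_lS_l,\qquad S_l=\sup_{\|f\|_{H^s}\le1}|W_l(\zeta(f))|.$$
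As $s>d/2$, the unit ball of $H^s$ is uniformly bounded, so $f\mapsto\zeta(f)$ is Lipschitz on it for the $L_2$ norm. The entropy bound above and Dudley's inequality give $ES_l\le C$. Gaussian concentration then gives $E\max_lS_l\le C\sqrt{\log(2N^d)}$. Finally, $N^d\le2^dk$. $\square$

**PROOF OF LEMMA 4.1.** We verify (3.1) and (3.2) with $s=d=1$ and $\varepsilon=L_1\eta$, first for the unconditioned prior. Note that $\eta^{-1/q_*}\le K\le Cn\eta^2$.

Let $\theta_0^K$ be $\theta_0$ truncated after $K$ coordinates. By (4.1), $\|\theta_0-\theta_0^K\|\le\sqrt{C_1}\,\eta$. For $q$ as in (4.1), the Cameron–Martin formula and symmetry give
$$\Pi_q(\|\theta-\theta_0^K\|\le\eta)\ge e^{-C_1n\eta^2/2}\,\Pi_q(\|\theta\|\le\eta)\ge e^{-C_1n\eta^2/2}\,\Pi_{q_*}(\|\theta\|\le\eta).$$
The last probability is at least $c\exp(-C\eta^{-1/q_*})$ by Lemma 6.3 of Belitser and Ghosal (2003). For large $L_1$, therefore, $\Pi(\|h\|\le\varepsilon)\ge2e^{-n\varepsilon^2}$.

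Put $S=(\sum_{i>K}i^2\theta_i^2)^{1/2}$. Under any $\Pi_q$ with $q\ge q_*$, we have $ES\le CK^{1-q_*}\le CK\eta$. As a function of standard normal variables, $S$ has Lipschitz constant at most $K^{1/2-q_*}$. Since $K^{2q_*+1}\ge n$, Gaussian concentration with $A=(2C_0+2)^{1/2}$ gives
$$\Pi(S>CK\eta+AK\varepsilon)\le e^{-(C_0+1)n\varepsilon^2}.$$
Also $\|h\|_{H^1}\le\pi(K\|h\|+S+\sqrt{C_1}K\eta)$. Hence, for large $L_1$, (3.2) holds with $k=\pi(A+2)K\le n\varepsilon^2$ and with $C_0+1$ in place of $C_0$.

On $\mathcal F_L$ we have $\|h\|_\infty^2\le C\|h\|\,\|h\|_{H^1}\le CK\eta^2\to0$. Thus $\mathcal F_L\subset\mathcal G$ for large $n$. Since $\Pi(\mathcal G)$ is a positive constant, the slack in the two bounds shows that the conditioned prior also satisfies (3.1) and (3.2). Theorem 3.1 applies to it. By Lemma 3.1, removing the conditioning changes the law of $m$ draws in the normal model by at most $Cm/(n\varepsilon^2)\le Cm/K$. $\square$

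## 7. Failure of equivalence

**PROOF OF THEOREM 3.2(b).** Pass to a subsequence along which the left side of (1.3) is bounded away from zero. Let $g_0\equiv t_0$. For small constants $a,\gamma>0$, put
$$b=(n\log n)^{-1/(4q-d)},\qquad\delta=ab^{q-d/2},\qquad\sigma=\sqrt n\,\delta b^{d/2},\qquad N=\lfloor n^\gamma\rfloor.$$
Then $b^q\le C\varepsilon_n$. Because $q>d/2$, each of $b^{-1}$, $\delta^{-1}$, $\sigma$ and $nb^d$ grows at least as a positive power of $n$.

Choose smooth functions $f$ and $\tilde f$ with disjoint compact supports in $(0,1)^d$ such that
$$\int f=0,\qquad\int f^2=1,\qquad\int f^3\ne0,\qquad\int\tilde f=1.$$
For small $\gamma$ there are $2N$ disjoint cubes of side $b$ in $[0,1]^d$, with lower corners $x_i$. Let $s_i=1$ for $i\le N$ and $s_i=-1$ for $i>N$, and define
$$h_i(x)=\delta\,(s_if-\eta\tilde f)\big((x-x_i)/b\big).$$
In regression take $\eta=0$. In density estimation, where $t_0=2$, let $\eta=O(\delta)$ solve $4\eta=\delta(1+\eta^2\int\tilde f^2)$; then $\int(2+h_i)^2=4$.

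We have $\|h_i\|_{H^q}\le Ca$ and $\|h_i\|\le Cab^q$. For small $a$ and large $n$, all $g_i=g_0+h_i$ therefore belong to $\mathcal B$ and lie within $\varepsilon_n$ of $g_0$. Let $\Pi$ be uniform on these $2N$ functions, and let $A_n=\{g_i:i\le N\}$. The $h_i$ are orthogonal with equal norms, so by symmetry
$$E\Pi(A_n|\mathbf X)=1/2.$$

In the other experiment, write the log likelihood ratio as
$$\sum_jL_j(g_i)=nEL_1(g_i)+\sigma T_i+R_i,\qquad T_i=\frac{s_i}{\sqrt{nb^d}}\sum_j\dot\ell(Y_j;t_0)f\Big(\frac{U_j-x_i}b\Big).$$
The vector $(T_i)$ has mean zero and identity covariance. By Taylor's formula, $R_i$ is centered with variance at most $Cn\delta^4b^d$. Hence $\max_i|R_i|=O_P(\sqrt N\sigma\delta)$.

For a normalized sum of $n$ i.i.d. copies of a centered vector $\xi\in\mathbb R^{2N}$ with identity covariance, the error of normal approximation over convex sets is at most $CN^{1/4}E|\xi|^3/\sqrt n$ [Bentkus (2003)]. Here this is $O(N^{5/4}(nb^d)^{-1/2})$, which tends to zero for small $\gamma$. Rectangles are convex, so the two maxima $\max_{i\le N}T_i$ and $\max_{i>N}T_i$ have the same joint limit law as for independent normal variables. With $a_N=\sqrt{2\log N}$, it follows that
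$$a_N\Big(\max_{i\le N}T_i-\max_{i>N}T_i\Big)$$
converges in law to a difference $\Lambda$ of two independent Gumbel variables. This difference is standard logistic.

The mean $EL_1(g_i)$ depends only on $s_i$. Since $B(t_0,t_0+v)-B(t_0,t_0-v)=\kappa(t_0)v^3/3+o(|v|^3)$,
$$\frac{a_N}\sigma\,n\big[EL_1(g_{2N})-EL_1(g_1)\big]\to\tau=\frac{\kappa(t_0)}3\,a^2\sqrt{2\gamma}\int f^3\ne0.$$

The log posterior odds of $A_n$ differ by at most $\log N$ from the difference of the two maximal log likelihoods. For small $\gamma$, both $a_N\sqrt N\delta$ and $a_N(\log N)/\sigma$ tend to zero. Thus the log odds, multiplied by $a_N/\sigma$, converge in law to $\Lambda-\tau$. Since $\sigma/a_N\to\infty$,
$$E\Pi(A_n|\mathbf Z)\to P(\Lambda>\tau)=(1+e^\tau)^{-1}\ne1/2.\qquad\square$$

The last proof uses a shift of the parameter inside Bayes' formula, a device familiar from semiparametric Bernstein–von Mises theorems [Castillo and Rousseau (2015)].

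**PROOF OF THEOREM 4.2(b).** Put
$$k=n^{1/(2q+1)},\qquad\omega_i=\frac n{n+i^{2q+1}},\qquad r_n=k^{q+2-2\beta}\to\infty.$$
Fix $s$ with $1/2<s<\min(q,\beta-1/2)$. Write $\|f\|_s^2=\sum_ii^{2s}(f,\phi_i)^2$, so that $\|f\|_\infty\le C\|f\|_s$.

Let $\chi$ be the convolution with itself of a smooth, even, nonnegative, nonzero function supported in $[-1/2,1/2]$. Put $e(x)=\chi(kx)$ on $[0,1]$ and $e_i=(e,\phi_i)$. The Fourier transform of $\chi$ is nonnegative, positive at zero and rapidly decreasing. Hence
$$e_i\ge0\ \text{ for all }i,\qquad e_i\ge c/k\ \text{ for }i\le ck,\qquad\sum_ii^{l}e_i^2\le C_lk^{l-1}\ \text{ for }l\ge0.\tag{7.1}$$

*A set that carries the normal posterior.* Under the unconditional law of one draw in the normal model, the $\theta_i-\theta_{i0}$ are independent and normal, with means $-(1-\omega_i)\theta_{i0}$ and variances $(\omega_i+\omega_i^2)/n$. This has three consequences.

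First, $E\|h\|_s^2\to0$ by dominated convergence.

Second, the variable
$$T(g)=n(h,e)+\sum_ii^{2q+1}\theta_ie_i$$
has mean zero and variance $\sum_i(2n+i^{2q+1})e_i^2\le Ck^{2q}$.

Third, all terms of $E(h,e)=-a\sum_i(1-\omega_i)i^{-\beta}e_i$ have the same sign, so (7.1) gives $|E(h,e)|\ge ck^{-\beta}$. The standard deviation of $(h,e)$ is $O(k^{-q-1})=o(k^{-\beta})$. By the Cauchy–Schwarz inequality, $\int h^2e\ge ck(h,e)^2$.

It follows that, for a small $c>0$ and some $\delta_n\to0$, the sets
$$A_n=\Big\{g:\ \|h\|_s\le\delta_n,\quad|T(g)|\le k^q\sqrt{r_n},\quad n\int h^2e\ge ck^qr_n\Big\}$$
satisfy $E\Pi(A_n|\mathbf X)\to1$.

*The regression posterior avoids this set.* Let $\kappa_0=\kappa(g_0(0))$ and $t=\operatorname{sign}(\kappa_0)k^{-q}$. By (7.1), $\|te\|_s\to0$. So $g-\tau e\in\mathcal G$ for all $g\in A_n$ and $|\tau|\le|t|$ once $n$ is large.

Let $\mathcal E_n(g)=\sum_j(L_j(g)-EL_j(g))$. By the Cameron–Martin formula and (2.3),
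$$\Pi(A_n-te|\mathbf Z)=\int_{A_n}\exp\{H_n(g)\}\,\Pi(dg|\mathbf Z),\tag{7.2}$$
where
$$H_n(g)=tT(g)-\frac{t^2}2\sum_i(n+i^{2q+1})e_i^2+n\int_0^t(\Gamma'(h-\tau e),e)\,d\tau+\mathcal E_n(g-te)-\mathcal E_n(g).$$
On $A_n$ the first term is at least $-\sqrt{r_n}$. The second is bounded, by (7.1).

For the third term, note that the support of $e$ shrinks to $\{0\}$ and $g_0$ is continuous. On this support, therefore, $\Gamma'(v)=(\kappa_0/2+o(1))v^2$ uniformly over the values $v=h-\tau e$ that occur. Using $(h-\tau e)^2\ge h^2/2-t^2e^2$ and the choice of the sign of $t$, the third term is at least
$$\frac{|\kappa_0t|}4\Big(\frac n2\int h^2e-nt^2\int e^3\Big)\ge cr_n-C.$$

The difference $\mathcal E_n(g-te)-\mathcal E_n(g)$ is at most $|t|S_n$ in absolute value, where
$$S_n=\sup_{\|f\|_s\le\delta}\Big|\sum_j\Big[\dot\ell\big(Y_j;(g_0+f)(U_j)\big)e(U_j)-E\,\dot\ell\big(Y_j;(g_0+f)(U_j)\big)e(U_j)\Big]\Big|$$
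and $\delta>0$ is fixed so small that $g_0+f$ takes values in $J$. The sum at $f=0$ has standard deviation $\sqrt n\|e\|$. After subtracting it, we symmetrize with Rademacher variables $\epsilon_j$ and apply the contraction inequality, using $|\ddot\ell|\le M$. This gives
$$ES_n\le\sqrt n\|e\|+CE\sup_{\|f\|_s\le\delta}\Big|\sum_j\epsilon_jM(Y_j)e(U_j)f(U_j)\Big|.$$
By the Cauchy–Schwarz inequality, the last expectation is at most
$$\delta\Big(n\sum_ii^{-2s}E\big[M(Y_1)^2e(U_1)^2\phi_i(U_1)^2\big]\Big)^{1/2}\le C\sqrt n\|e\|.$$
Since $\sqrt n\|e\|\le Ck^q$, we have $|t|S_n=O_P(1)$.

Altogether, $\inf_{A_n}H_n\ge cr_n-\sqrt{r_n}-O_P(1)$, which tends to infinity in probability. The left side of (7.2) is at most one, so $\Pi(A_n|\mathbf Z)\to0$ in probability. Hence $\Delta_{n,1}\to1$. $\square$

## References

AIZENMAN, M. and WEHR, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* **130** 489–528.

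BELITSER, E. and GHOSAL, S. (2003). Adaptive Bayesian inference on the mean of an infinite-dimensional normal distribution. *Ann. Statist.* **31** 536–559.

BENTKUS, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113** 385–402.

BIRMAN, M. S. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

BROWN, L. D., CARTER, A. V., LOW, M. G. and ZHANG, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

BROWN, L. D. and LOW, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

CARMONA, P. and HU, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 215–222.

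CASTILLO, I. and NICKL, R. (2013). Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **41** 1999–2028.

CASTILLO, I. and NICKL, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.* **42** 1941–1969.

CASTILLO, I. and ROUSSEAU, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43** 2353–2383.

CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

ELDAN, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* **28** 1548–1596.

FREEDMAN, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27** 1119–1140.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

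GINÉ, E. and NICKL, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge Univ. Press.

GRAMA, I. and NUSSBAUM, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111** 167–214.

KATSEVICH, A. and SPOKOINY, V. (2025). A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

KNAPIK, B. T., SZABÓ, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields* **164** 771–813.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

SPOKOINY, V. and PANOV, M. (2019). Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises theorem. arXiv:1910.06028.

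SZABÓ, B., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

YANG, Y., BHATTACHARYA, A. and PATI, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

ZHAO, L. H. (2000). Bayesian aspects of some nonparametric problems. *Ann. Statist.* **28** 532–552.

ZOU, W. and REEVES, G. (2026). Gaussian comparison theorems for high-dimensional posterior inference. arXiv:2609.15791.
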